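# MAP Complexity from Two Coin Tosses

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP asks for the most probable joint state of selected variables in a Bayesian network, given evidence. Park showed that its decision version is complete for NP$^{PP}$. His reduction starts from E-MAJSAT, whose completeness rests in turn on Torán's theorem that a nondeterministic machine needs only one query to a PP oracle.

This paper gives a short proof directly from the definition of NP$^{PP}$. The MAP variables guess the count behind each oracle query, and each guess defines a coin that is fair exactly when the guess is right. Every coin is tossed twice. The outcome "heads, then tails" is most probable for a fair coin, so one fixed threshold checks all of the guesses at once. The only outside fact used is that polynomial time algorithms can be converted to circuits.

## 1 Introduction

A MAP query divides the variables of a Bayesian network into three groups. The evidence variables are fixed, the MAP variables are maximized over, and the rest are summed out. MAP thus involves both search and counting, and Park [10] made this precise by proving it NP$^{PP}$-complete.

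The difficulty in that theorem is a mismatch between the problem and the class. A MAP instance compares one probability to one threshold. An NP$^{PP}$ machine may ask many counting questions, choose each in light of the earlier answers, and rely on negative answers as well as positive ones.

The established proof closes this gap in three stages. Torán [14] reduced the many queries to one, and Monniaux [8] later gave an elementary proof of that step. Littman, Goldsmith and Mundhenk [7] deduced that the formula problem E-MAJSAT is complete for the class. Park then translated formulas into networks.

We keep the last translation, which is the easy part, and replace the first two stages with the identity $(2^n+d)(2^n-d)=4^n-d^2$. Section 2 gives the proof, compares it with earlier ones, and adds a brief treatment of polytrees.

## 2 The Complexity of MAP

We first fix the definitions and describe the coin. We then prove the general theorem and discuss what it borrows and what it avoids. Polytrees come last.

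### 2.1 Complexity Review

The decision problem MAP takes as input a Bayesian network with rational conditional probability tables (CPTs), a set $\mathbf X$ of MAP variables, evidence $\mathbf e$ on some of the other variables, and a rational number $k$. It asks whether $\Pr(\mathbf x,\mathbf e)>k$ for some instantiation $\mathbf x$ of $\mathbf X$.

A language $B$ is in PP if there are a polynomial $p$ and a polynomial time predicate $R$ such that $q\in B$ exactly when $R(q,r)$ holds for more than half of the strings $r\in\{0,1\}^{p(|q|)}$. The class NP$^{PP}$ consists of the languages accepted by nondeterministic polynomial time machines with an oracle in PP. Completeness is with respect to polynomial time many-one reductions.

We use the following textbook fact [1, Section 6.1]. For any polynomial time predicate and any input length, a circuit that computes the predicate on inputs of that length, with gates of fan-in at most two, can be constructed in time polynomial in the length.

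Both halves of the proof use the same coin.¹ We identify bit strings with the integers they denote in binary. Let $P$ be a predicate that holds for exactly $N$ of the $n$-bit strings, and let $a$ be an integer with $0\le a\le 2^n$. To toss *the coin* $(P,a)$, draw a bit $s$ and an $n$-bit string $r$ uniformly. The result is heads if

$$s=0\text{ and }P(r),\qquad\text{or}\qquad s=1\text{ and }r\ge a .$$

The first case covers $N$ outcomes and the second covers $2^n-a$. Writing $d=N-a$, the $2^{n+1}$ outcomes therefore consist of

$$2^n+d\ \text{ heads}\qquad\text{and}\qquad 2^n-d\ \text{ tails}.\tag{1}$$

A toss evaluates $P$ at most once and requires no knowledge of $N$.

---

¹ This is the standard way to move a counting threshold to one half; see Simon [13].

### 2.2 The General Case

**Theorem 1 (Park [10])** *MAP is* NP$^{PP}$*-complete.*²

*Proof:* For membership, a machine guesses $\mathbf x$ and asks whether $\Pr(\mathbf x,\mathbf e)>k$. We check that this is a PP question. It is trivial unless $0\le k<1$. Let the network have $v$ variables, and let $D$ be the product of the denominators of its parameters. For each variable and each instantiation of its parents, divide $\{0,\dots,D-1\}$ into consecutive intervals, one for each value, with lengths $D$ times the CPT entries. The $v$ base-$D$ digits of an integer $r<D^v$ then select values for the variables in topological order.

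Let $P(r)$ say that $r<D^v$ and that the selected values agree with $\mathbf x,\mathbf e$. Here $r$ has $n$ bits, where $n$ is a polynomial in the length of the question, large enough that $2^n\ge D^v$. Exactly $D^v\Pr(\mathbf x,\mathbf e)$ strings satisfy $P$. By (1), $\Pr(\mathbf x,\mathbf e)>k$ if and only if more than half of the outcomes of the coin $(P,\lfloor kD^v\rfloor)$ are heads. This is a PP condition.

For hardness, let $L$ be accepted by a nondeterministic polynomial time machine $M$ with oracle $B\in$ PP, and let $R$ be the predicate for $B$. Fix an input $w$. By adding a clock, dummy queries and ignored bits, we may assume that, whatever answers it receives, $M$ makes exactly $m$ binary choices and $m$ queries, and that $R$ takes an $n$-bit string $r$ for each query. Both $m$ and $n$ are polynomials in $|w|$. Let $N(q)$ be the number of such $r$ satisfying $R(q,r)$, so that $q\in B$ exactly when $N(q)>2^{n-1}$.

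*The guess.* A guess $\mathbf x$ lists the choices of $M$ and integers $a_1,\dots,a_m\in\{0,\dots,2^n\}$. Each integer is written with $n+1$ bits, and larger values are read as $2^n$. The *run of* $\mathbf x$ simulates $M$ on $w$ with these choices, answering the $i$th query "yes" exactly when $a_i>2^{n-1}$. The run needs no oracle, and its queries $q_1,\dots,q_m$ are determined by $\mathbf x$. Put $d_i=N(q_i)-a_i$, and call $\mathbf x$ *correct* if its run accepts and every $d_i$ is zero.

A correct guess exists if and only if $w\in L$. Indeed, the run of a correct guess receives only true answers, so it is an accepting computation of $M$ with oracle $B$. Conversely, the choices and true counts along such a computation form a guess whose run reproduces it.

*The test.* Given $\mathbf x$, perform its run and toss each coin $(R(q_i,\cdot),a_i)$ twice. The test passes if the run accepts and every coin shows heads, then tails. Let $\mathbf z$ be the $2m(n+1)$ bits used by the tosses, and let $T(\mathbf x)$ be the number of $\mathbf z$ for which the test passes. If the run rejects, then $T(\mathbf x)=0$. If it accepts, then (1) gives

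$$T(\mathbf x)=\prod_{i=1}^m(2^n+d_i)(2^n-d_i)=\prod_{i=1}^m\left(4^n-d_i^{\,2}\right).\tag{2}$$

Each factor on the right lies between $0$ and $4^n$, and equals $4^n$ only when $d_i=0$. So the integer $T(\mathbf x)$ equals $4^{nm}$ if $\mathbf x$ is correct, and is at most $4^{nm}-1$ otherwise.

*The network.* The test is a polynomial time predicate of $(w,\mathbf x,\mathbf z)$. Construct its circuit with $w$ fixed, and let $\ell$ be the number of bits in $(\mathbf x,\mathbf z)$. Read the circuit as a Bayesian network in which these $\ell$ inputs are uniform binary roots and each gate is a deterministic function of its parents. Take the bits of $\mathbf x$ as the MAP variables, and let $\mathbf e$ say that the output is true. Then $\Pr(\mathbf x,\mathbf e)=T(\mathbf x)/2^\ell$. This exceeds

$$k=(4^{nm}-1)/2^\ell$$

exactly when $\mathbf x$ is correct. The network and $k$ are computable from $w$ in polynomial time, and the MAP instance is positive if and only if $w\in L$. □

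As in [10], the hard networks have binary variables, at most two parents per variable, parameters in $\{0,\frac12,1\}$, and a single evidence variable.

Reducing a language to MAP and then applying the membership argument gives the result on which the earlier proof depended.

**Corollary 2 (Torán [14])** *Every language in* NP$^{PP}$ *is accepted by a nondeterministic polynomial time machine that makes one* PP *query on each path, and accepts on that path exactly when the answer is yes.*

---

² According to [10], the statement first appeared without proof in [6], and Littman credited an unpublished proof to Mark Peot. The journal version [11] uses the same reduction as [10]. It also has a refinement for networks of depth two, which we do not treat.

### 2.3 Relation to Earlier Proofs

Because Theorem 1 yields Corollary 2 at once, a proof of the theorem has to either cite the reduction to one query or do equivalent work. The proof in [10] is brief because it cites that work, through E-MAJSAT. The appropriate comparison is therefore with the whole argument from the definition of the class.

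The closest earlier work is Monniaux's proof of Torán's theorem [8]. Like Torán, he has the machine guess the exact counts. He then builds a formula whose model count has the individual counts as its digits in a large base. A second construction applies a quadratic polynomial to this model count, with the peak placed at the guessed value. It has two cases, according to whether that value is above or below one half of the range. The height of the peak depends on the guess, so the comparison must next be converted to a majority test. After that come the encoding as E-MAJSAT and the translation to a network.

The guessed counts and the quadratic peak in our proof are the ideas of [14] and [8], and the network is that of [10]. The simplification comes from centering each count *before* applying the quadratic. The peak then has the same height, $4^n$, for every query and every guess. As a result, the separate checks can be joined by a plain AND, and the threshold is known in advance. This removes the digit encoding, the case distinction and the final conversion to a majority test. Since a network can represent a circuit directly, no count-preserving encoding of machines by formulas is needed either.

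Another standard way to combine exact counts is to test whether $1-\sum_i d_i^2$ is positive, using the closure properties of GapP [4]. That route develops arithmetic on signed counts and then converts the result back to a probability. The product (2) plays the same role, but it is already the number of outcomes of an experiment.

Two related devices should also be credited. De Campos [3] used the maximum of $t(1-t)$ to encode PARTITION as MAP on binary polytrees. Tossing a coin of unknown bias twice and looking for unequal outcomes goes back to von Neumann [15].

### 2.4 Polytrees

Park also showed that MAP is hard on polytrees, where computing a single probability is easy. This result is independent of Theorem 1, and short proofs of it are known. We record a variant of the naive Bayes reductions of de Campos [3] and of Conaty, Mauá and de Campos [2]. Starting from MAX-CUT lets all of the mixture components have the same form and weight.

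**Theorem 3 (Park [10])** *On polytrees, MAP is* NP*-complete.*

*Proof:* Membership holds because Pearl's algorithm [12] computes $\Pr(\mathbf x,\mathbf e)$ on a polytree in polynomial time.

For hardness, take a simple graph with vertices $1,\dots,n$ and $m\ge1$ edges. Deciding whether it has a cut with more than $c$ edges is NP-hard [5]. Create a root $S$ that is uniform over the $2m$ ordered pairs of adjacent vertices, with binary children $X_1,\dots,X_n$. Given $S=(u,v)$, let $X_u=1$ and $X_v=0$, and let the other children be uniform. The children are the MAP variables, and there is no evidence.

An instantiation $\mathbf x$ is compatible with one ordered pair for each edge that it cuts, and with no others. Hence

$$\Pr(\mathbf x)=\frac{\operatorname{cut}(\mathbf x)}{m\,2^{n-1}},$$

and the threshold $c/(m2^{n-1})$ completes the reduction. □

The reduction preserves approximation ratios, and MAX-CUT is MAXSNP-complete [9]. It therefore also gives the hardness of approximation on polytrees stated in [10].

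## 3 Conclusion

The NP$^{PP}$-completeness of MAP can be proved without an intermediate complete problem and without structural results on counting classes. The MAP variables guess a computation along with its counts, and two tosses per query make any wrong count strictly reduce the probability of the evidence.
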